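# Intractable Exploration with Efficient Prediction: Separating Reinforcement Learning from Regression under Standard LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can reinforcement learning (RL) be intractable in environments where supervised learning takes polynomial time? Golowich, Moitra and Rohatgi gave the first cryptographic separation between these tasks in block MDPs. Their gap is small, applies to reward-free RL, and needs a nonstandard high-noise version of Learning Parities with Noise (LPN). They asked for a family with polynomial-time regression and cryptographically hard RL.

We construct such a family from standard LPN. For any prescribed inverse-polynomial accuracy, realizable regression takes polynomial time, while no efficient agent ever receives a reward except with negligible probability. The only cryptographic ingredient is private-key encryption for key-dependent messages.

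We also show that the distributional assumption in this result is essential for black-box methods. For decoders built from an oracle, a *distribution-free* regression algorithm that is correct for every oracle yields an RL algorithm with polynomially related query complexity.

## 1 Introduction

Most algorithms for reinforcement learning in large state spaces are assembled from supervised learning subroutines. This design reflects a hope that, once we know how to predict, the rest of the problem is manageable. Ordinary lower bounds cannot test that hope, because they make RL hard by making prediction hard. A test requires environments in which prediction is easy.

Golowich, Moitra and Rohatgi [GMR24] began this line of work. They showed that RL can be somewhat harder than regression, and that it admits no efficient black-box reduction to regression. Neither of their constructions comes with a polynomial-time regression algorithm. Their results therefore leave open that RL is tractable whenever regression is.

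### 1.1 Background: Regression and reinforcement learning in block MDPs

**Block MDPs.** A block MDP [DKJ+19] has a small set $\mathcal S$ of latent states, a set $\mathcal A$ of actions, and a horizon $H$. The agent observes a random emission $x$ of the current state. An unknown decoder $\phi$ from a known class $\Phi$ recovers the state from $x$. A near-optimal policy can be learned from $\mathrm{poly}(H,|\mathcal A|,|\mathcal S|,\log|\Phi|)$ episodes [JKA+17], so the difficulty is computational.

**Regression.** The associated supervised problem is to estimate $\mathbb E[y\mid x]=f(\phi(x))$ from labeled examples, for an arbitrary $f:\mathcal S\to[0,1]$. In *realizable* regression, the version separated from RL in [GMR24], $x$ comes from an arbitrary mixture of the MDP's emission distributions. In *distribution-free* regression, $x$ may have any distribution.

Section 5.5 of [GMR24] lists three ways to strengthen their separation: treat reward-directed RL, make regression polynomial-time while RL stays hard, and allow distribution-free regression. We begin with the first two.

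**Question 1.1.** Is there a family of block MDPs in which realizable regression takes polynomial time but reward-directed RL is cryptographically hard?

### 1.2 Main result: a separation from private-key encryption

**Theorem 1.2** (Informal version of Theorem 5.2). *Assume standard LPN. For every constant $C$ there is a family of block MDPs, with two actions, $\mathrm{poly}(n)$ latent states and $\log|\Phi|\le n$, such that:*

1. *realizable regression to accuracy $n^{-C}$ takes polynomial time;*
2. *a polynomial-size policy earns reward $1$ with probability $0.99$, but a polynomial-time agent receives any reward only with negligible probability.*

*Under sub-exponential LPN, RL requires time $2^{n^{\Omega(1)}}$.*

**Remark 1.3.** As in [GMR24], the accuracy is fixed before the family. Our bounds on the horizon and number of states do not depend on $C$, so the accuracy can be any inverse polynomial in $H|\mathcal A||\mathcal S|\log|\Phi|$. Their theorem gives a polynomial multiplicative gap, subject to a side condition on sample complexity. Ours separates polynomial from superpolynomial time.

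**The cryptographic toolbox.** We use LPN only to obtain private-key encryption secure for key-dependent messages (KDM). A random oracle also provides such encryption, so the theorem holds unconditionally in the random oracle model. The main new ingredient is information-theoretic. We construct exponentially many hidden Markov models that all generate the same observable process, yet can be told apart efficiently from noisy labels.

### 1.3 Distribution-free regression

For the third direction the answer is the opposite.

**Theorem 1.4** (Informal version of Theorem 8.2 and Corollary 8.4). *Let $\Phi$ be a class of decoders that query an oracle. Suppose that, for every oracle, distribution-free regression to accuracy $(H|\mathcal A||\mathcal S|)^{-C_0}$ takes $q$ samples and queries, where $C_0$ is an absolute constant. Then RL in every $\Phi$-decodable block MDP takes a number of episodes and queries polynomial in $q$ and the size parameters.*

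In particular, there is no fully black-box construction of a distribution-free version of Theorem 1.2 from one-way functions.

### 1.4 Discussion: when does prediction suffice?

The two theorems can be compared in one model and at the same accuracy. Relative to a random oracle, efficient realizable regression is compatible with exponential hardness of RL. Efficient distribution-free regression, correct for every oracle, forces polynomial query complexity. Thus it matters whether a supervised learner also works on distributions that the environment never produces.

We do not obtain a single family that works for all $C$, or a construction from one-way functions alone. Theorem 1.4 bounds queries rather than running time. It does not exclude non-black-box constructions or constructions from more structured assumptions.

**Outline of the paper.** Section 2 explains the ideas, Section 3 discusses related work, and Section 4 gives definitions. Section 5 presents the construction and proves Theorem 1.2 from the results of Sections 6 and 7. Section 8 proves Theorem 1.4.

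## 2 Technical overview

As in [GMR24], an emission consists of an encryption of the latent state under a key $k$ and a *hint* that depends on both the state and $k$. We want labeled hints to reveal $k$. We also want the hints along an entire trajectory to have a law that does not depend on $k$.

### 2.1 Proof techniques I: a two-step warm-up

Suppose the state stays fixed for two steps, and think of a hint as a random vector in $\mathbb R^t$. Let $U_0,\dots,U_{t-1}$ be an orthonormal basis determined by $k$. Two *common* states, each of probability about $1/2$, have mean hints $\pm\delta U_0$. Labels correlated with the sign reveal $U_0$. Unfortunately, so does the correlation $\delta^2U_0U_0^\top$ between the two hints.

We therefore add $t-1$ *rare* states, the $i$th having probability $\delta^2$ and mean hint $U_i$. Up to centering terms, the correlation becomes $\delta^2\sum_iU_iU_i^\top=\delta^2I$, which reveals nothing.

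Regression must handle every distribution on states, including those where rare states are frequent enough to drown out $U_0$. Here we use the fact that probabilities are nonnegative. A rare state can be greatly over-represented, but it can be under-represented by at most $\delta^2$. The mean hint is therefore essentially $\sum_ic_iU_i$ with $c_i\ge0$ for $i\ge1$. A rotated orthant occupies an exponentially small part of the sphere, so one point in it can identify the key. We construct rotations for which this can be done efficiently.

### 2.2 Proof techniques II: the full separation

Hard reward-directed RL needs a long horizon, so we must hide correlations of every order. The probability of a sequence of hints is a product of transition matrices. We make these matrices equal to public matrices up to a secret change of basis, which cancels in the product.

The regression algorithm now observes a matrix $UCU$ with $C$ approximately nonnegative. This could be uninformative: $C=I$ reveals nothing. A small amount of mixing between rare states excludes this case.

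Finally, given the hints, the encrypted states depend on $k$. This is why we need KDM security.

### 2.3 Proof techniques III: the barrier

Run a distribution-free learner on random labels and record its oracle queries. Suppose the answers, together with a short advice string, never restricted the state of an emission. We could then modify the oracle to make the random labels correct, and the learner would fail without noticing. So some emissions can be classified with certainty, given the right advice. An agent with unbounded computation can search over advice strings and use these emissions to create labels of its own.

## 3 Related work

**RL for block MDPs.** Oracle-efficient algorithms appear in [DJK+18, DKJ+19, MHKL20, MFR23], among others. Rohatgi and Foster [RF25] showed that regression on *pairs* of emissions is a minimal oracle for reward-free episodic RL, and that ordinary regression suffices given resets. The recent supervised-learning-based algorithm of [HLLY26] for low-rank MDPs also fits a model of transitions.

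**Computational lower bounds.** To our knowledge, the strongest earlier separation for block MDPs is that of [GMR24]. Our latent MDP elaborates the lock in their oracle lower bound, and they already used the affine KDM security of LPN encryption. The separation in [RF25] concerns the larger class of low-rank MDPs.

**Hidden Markov models.** It is classical that a change of basis can give different hidden Markov models with the same output law [Gil59, IAK92]. We need a family in which every sufficiently atypical distribution on hidden states reveals the basis efficiently.

**Black-box barriers.** Section 8 uses the framework of [IR89, RTV04] and a potential argument in the style of decision-tree complexity [BI87]. It also uses barycentric spanners [AK08]. Labeling one view by means of another comes from co-training [BM98].

## 4 Preliminaries

Throughout, $n$ is sufficiently large. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. We call the $\ell_1$ norm of a vector its *mass*, and the mass of its negative entries its *negative mass*.

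### 4.1 Block MDPs and episodic RL

A block MDP consists of a layered, finite-horizon latent MDP and an emission distribution $\mathbb O(\cdot\mid s)$ for each state $s$. It is $\Phi$-decodable if some $\phi\in\Phi$ maps the support of each $\mathbb O(\cdot\mid s)$ to $s$. In each episode the agent starts from the initial distribution, sees fresh emissions and rewards, and chooses actions. We write $d_h^\pi$ for the law of the state at step $h$ under policy $\pi$.

### 4.2 Computational problems

**Definition 4.1** (Realizable regression [GMR24]). Fix an MDP in a family, a step $h$, any distribution $\beta$ on its step-$h$ states, and any $f:\mathcal S\to[0,1]$. Samples $(x,y)$ are generated by $s\sim\beta$ and then, independently, $x\sim\mathbb O(\cdot\mid s)$ and $y\sim\mathrm{Ber}(f(s))$. An algorithm has accuracy $\epsilon$ if, with probability at least $2/3$, it outputs a circuit $\mathcal R$ with $\mathbb E(\mathcal R(x)-f(s))^2\le\epsilon$.

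**Definition 4.2** (Two-context regression [RF25]). A triple $(s_1,s_2,y)\in\mathcal S^2\times\{0,1\}$ has an arbitrary law. Given the triple, $x_1$ and $x_2$ are independent, and the law of $x_i$ depends only on $i$ and $s_i$ and is supported on $\phi^{-1}(s_i)$. Given samples $(x_1,x_2,y)$, the goal is to estimate $\mathbb E[y\mid x_1,x_2]$ with mean squared error $\epsilon$.

### 4.3 Encryption for key-dependent messages

Consider a polynomial-time private-key scheme $(\mathsf{Enc},\mathsf{Dec})$ with uniform keys $k\in\{0,1\}^n$, $n$-bit messages and perfect correctness. It is *$T$-secure* for a set of functions if no circuit of size $T$ distinguishes the oracles
$$g\mapsto\mathsf{Enc}_k(g(k))\qquad\text{and}\qquad g\mapsto\mathsf{Enc}_k(0)$$
with advantage $1/T$, where $g$ ranges over that set.

**Assumption 4.3.** For every polynomial bound on circuit size, some scheme is $n^{\omega(1)}$-secure for all circuits within that bound.

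Standard LPN asserts that polynomial-size circuits cannot recover a random parity from examples with constant noise rate. It gives private-key encryption that is KDM-secure for affine functions [ACPS09]. Applebaum [App11] amplifies this to any polynomial bound on circuit size. Hence LPN implies Assumption 4.3, and sub-exponential LPN gives $T=2^{n^{\Omega(1)}}$.

Two routine points are used here. Security against all polynomial-size circuits implies $T$-security for some superpolynomial $T$. Exponentially rare decryption errors are removed by having the sender check decryption and send the plaintext if it fails.

With a random oracle $O$, the scheme $m\mapsto(r,O(k,r)\oplus m)$ has $T=2^{\Omega(n)}$, even when only queries are counted [BRS02].

### 4.4 Codes and concentration

**Lemma 4.4.** *There are a power of two $\kappa$ with $n^4\le\kappa\le\mathrm{poly}(n)$ and a polynomial-time map $z:\{0,1\}^n\to\{\pm1\}^\kappa$ with the following property. Given $w\ne0$, one can list in polynomial time all $k$ with*
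$$|\langle w,z(k)\rangle|\ge n^{-2}\sqrt\kappa\,\|w\|_2 .$$

*Proof.* Concatenated Reed–Solomon and Hadamard codes of length $\mathrm{poly}(n/\rho)$ are list-decodable from agreement $1/2+\rho$ in time $\mathrm{poly}(n/\rho)$ [STV01]. Take $\rho=n^{-4}/8$.

Normalize $w$ to have mean square $1$, and try both $\pm w$. Clipping at $\pm2n^2$ reduces the correlation $\langle w,z\rangle/\kappa$ by at most $n^{-2}/2$. Dividing by $2n^2$ gives $w'\in[-1,1]^\kappa$ with correlation at least $n^{-4}/4$. The vector $w'$ is the average of $\mathrm{sign}(w'-\vartheta)$ over $\vartheta\in[-1,1]$. So one of these at most $\kappa+1$ words has the required agreement. Repeating coordinates ensures $\kappa\ge n^4$ and preserves the guarantee, by Cauchy–Schwarz. ∎

We use the Hanson–Wright inequality [RV13]: for a uniform sign vector $\xi$,
$$\Pr\big[|\xi^\top Q\xi-\operatorname{tr}Q|>x\big]\le2\exp\big(-c\min(x^2/\|Q\|_F^2,\ x/\|Q\|_{\rm op})\big).$$

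## 5 The multi-track lock construction

Fix an integer $C\ge1$ and $H\le n$. Set
$$\epsilon=n^{-C},\quad t=\kappa^8,\quad \ell=\kappa^2,\quad \gamma=\frac1{1000n},\quad \delta=\frac{\epsilon}{400t^{11}},\quad \eta=\delta^5 .$$
We call $0,\dots,t-1$ *tracks*. Track $0$ is *common* and the others are *rare*.

**The secret rotation.** Identify the tracks with $\mathbb F_q^2$, where $q=\kappa^4$. Fix a surjective $\mathbb F_2$-linear map $\lambda:\mathbb F_q\to\mathbb F_2^{\log\kappa}$. Let $\tilde P_a$ be the orthogonal projection of $\mathbb R^t$ onto the span of the characters indexed by $\{(x,y):\lambda(xy)=a\}$. For a sign vector $\xi\in\{\pm1\}^t$, let $P_a=\mathrm{diag}(\xi)\tilde P_a\,\mathrm{diag}(\xi)$.

These $\kappa$ projections are mutually orthogonal and sum to $I$. Moreover,
$$\big|P_a(i,j)-\mathbb 1[i=j]/\kappa\big|\le\kappa^{-4},\tag{1}$$
and likewise for $\tilde P_a$. To see this, expand $\mathbb 1[\lambda(xy)=a]$ in characters of $\mathbb F_2^{\log\kappa}$. For $c\ne0$, all Fourier coefficients of $(-1)^{\operatorname{Tr}(cxy)}$ are $\pm1/q$.

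Fix $\xi$ satisfying Lemma 6.2 below, as a random $\xi$ does with high probability. For a key $k$, define the symmetric orthogonal matrix
$$U=\sum_az_a(k)P_a .$$

**The latent MDP.** Let $N$ be the $t\times t$ matrix that fixes track $0$ and equals $(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\top/(t-1)$ on the rare tracks. Let $\rho$ be the distribution on tracks that gives each rare track probability $\delta^2$. Put
$$M=(1-\delta)N+\delta\mathbf 1\rho^\top,\qquad K=\frac12\begin{pmatrix}1-\gamma&1-\gamma\\ \gamma&\gamma\end{pmatrix}.$$
Then $\rho^\top M=\rho^\top$.

A *node* is either the dead node $\bot$ or a *live* node, which is a pair (track, bit). We write $\alpha,\alpha'$ for live nodes. Let $\mu_1$ be the distribution on nodes with track drawn from $\rho$ and bit $0$. Given $\mu_h$, let $p_h$ be its probability of being live, and define a stochastic matrix $A_h$ by
$$A_h(\bot,\alpha')=\tfrac14\gamma p_h\rho_{\mathrm{track}(\alpha')},\qquad A_h(\alpha,\alpha')=(M\otimes K)(\alpha,\alpha')+A_h(\bot,\alpha').$$
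The remaining probability goes to $\bot$. Set $\mu_{h+1}=\mu_hA_h$.

The latent state at step $h\le H$ is a pair of nodes $(i_h,j_h)$, tagged with $h$. Initially $i_1\sim\mu_1$, and always $j_h\sim A_h(i_h,\cdot)$. The action $a_h\in\{0,1\}$ is added modulo $2$ to the bit of $j_h$ to give $i_{h+1}$, with $\bot$ unchanged. At step $H+1$ the state is $\mathsf{goal}$ if $j_H$ is live and $\mathsf{fail}$ otherwise. The only reward is $1$, at $\mathsf{goal}$.

For $h\ge2$ we have $\mu_h(i,b)=p_h\rho_i/2$, which is invariant under flipping the bit. Also $p_1=1$, $p_2=1-\gamma/2$, and $p_{h+1}=p_h(1+\gamma)/2$ for $h\ge2$. Hence $p_H\le5\cdot2^{-H}$.

Give rare tracks and their nodes weight $\omega=\delta$. Give the common track, its nodes, and $\bot$ weight $\omega=1$. The definitions imply
$$A_h(i,\bot)\ge\gamma/2,\qquad \mu_{h+1}(j)\le(2/\gamma)A_h(i,j),\qquad \mu_h(\alpha)\le p_h\omega_\alpha,\tag{2}$$
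$$\gamma\delta^3/2\le A_h(\alpha,j)\le\omega_j/\omega_\alpha,\qquad \gamma p_h\delta^2/4\le A_h(\bot,\alpha)\le p_h\omega_\alpha .\tag{3}$$

**The change of basis.** Let $\Omega$ be the diagonal matrix of track weights, and let $\hat M=\Omega M\Omega^{-1}$. Since $\Omega$ commutes with $N$, we have $\hat M=(1-\delta)N+\delta\,\omega(\rho/\omega)^\top$, so $\|\hat M-N\|_{\rm op}\le3\delta$. For integers $|e|\le n+1$, this and the explicit form of $N$ give
$$\|\hat M^e\|_{\rm op}\le2,\qquad\|\hat M^e-N^e\|_{\rm op}\le10n\delta,\qquad\|N^ex-x\|_1\le0.005\|x\|_1 .\tag{4}$$
Define
$$G_h=(M^{-h}\Omega^{-1}U)\otimes I_2=(\Omega^{-1}\hat M^{-h}U)\otimes I_2 .$$

Let $\bar\mu_h$ be the restriction of $\mu_h$ to live nodes. Let $e_\alpha$ be the standard row vectors of $\mathbb R^{2t}$, and put $e_\bot=0$, $\bar e_\alpha=e_\alpha^\top$ and $\bar e_\bot=-\mathbf 1$. Define square matrices $L_h$ and $R_h$ by
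$$L_h(i,\cdot)=\big(1,\ (e_i-\bar\mu_h)G_h\big),\qquad R_h(\cdot,j)=\begin{pmatrix}\mu_h(j)\\ G_h^{-1}\bar e_j\end{pmatrix}.$$
We denote the first coordinate by $*$. Since $\mu_h(j)+(e_i-\bar\mu_h)\bar e_j=\mathbb 1[i=j]$, we have $R_h=L_h^{-1}$.

**Definition 5.1** (Emissions). A *hint* for state $(i,j)$ at step $h$ is a triple $w=(r,c,\sigma)$. The pair $(r,c)$ is uniform among the $d=(2t+1)^2-1$ pairs of coordinates other than $(*,*)$. Given this pair, $\sigma\in\{\pm1\}$ has mean
$$b_h(i,j;r,c)=\eta\,\theta_r\,\frac{L_h(i,r)\,R_{h+1}(c,j)}{A_h(i,j)},$$
where $\theta_*=p_h$ and $\theta_r=1$ otherwise. The emission of state $s$ is $(h,\xi,w,\mathsf{Enc}_k(s))$. The states $\mathsf{goal}$ and $\mathsf{fail}$ are emitted in the clear. The decoder $\phi_k$ decrypts. Call this block MDP $\mathsf M_k$.

The hints are well defined. Indeed, $|\theta_rL_h(\alpha,r)|\le4/\delta$, $|\theta_rL_h(\bot,r)|\le2p_h/\delta$ and $|R_{h+1}(c,j)|\le3\sqrt t$. With (3) and $A_h(\bot,\bot)\ge1/2$, these give
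$$|b_h(i,j;r,c)|\le1/n,\qquad|b_h(\bot,\bot;r,c)|\le p_h .\tag{5}$$
All probabilities are efficiently computable rationals. We take the encryption scheme from Assumption 4.3, for a size bound large enough for the circuits in Section 7.2 at every $H\le n$.

**Theorem 5.2.** *Let the scheme be $T$-secure, with $n^{\omega(1)}\le T\le2^n$, and let $H=\lfloor(\log_2T)/3\rfloor$. The family $\{\mathsf M_k\}$ has a single known latent MDP, with at most $n(2t+1)^2+2$ states, and:*

1. *each $\mathsf M_k$ has a polynomial-size policy of value at least $0.99$;*
2. *a uniform polynomial-time algorithm solves realizable regression to accuracy $n^{-C}$;*
3. *for uniform $k$, an agent of size $2^{H/4}$ ever reaches $\mathsf{goal}$ with probability less than $2^{-H/4}$.*

*Proof.* The policy that decrypts $j_h$ and plays its bit stays live with probability at least $(1-\gamma)^H\ge0.99$. The other claims are Lemmas 6.1 and 7.1. ∎

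An agent can execute its output policy in one more episode. So part 3 rules out efficiently learning any policy of inverse-polynomial value. It also rules out the policy covers considered in [GMR24].

## 6 Reducing regression to list decoding

This section proves the algorithmic half of Theorem 5.2.

**Lemma 6.1.** *Realizable regression for $\{\mathsf M_k\}$ can be solved to accuracy $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$.*

There are two ingredients. First, the key can be recovered from the rotation of a nearly nonnegative vector or matrix (Lemmas 6.3 and 6.4). Second, the mean hint provides such a vector or matrix unless the state distribution is close to one fixed distribution (Lemmas 6.5 and 6.6).

### 6.1 Decoding a rotated orthant

Define $r_i\in\mathbb R^\kappa$ by $r_i(a)=(P_a\mathbf 1)_i$. Its coordinates sum to $1$. Let $\mathrm{off}(\cdot)$ set the diagonal of a matrix to zero.

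**Lemma 6.2.** *Let $\Lambda$ be a sufficiently large constant multiple of $\log t$. With probability $1-o(1)$ over $\xi$, the following hold for all $m\le\ell$, distinct $i_1,\dots,i_m$, distinct $j_1,\dots,j_m$, signs $\sigma_1,\dots,\sigma_m$, and tracks $i,j$:*
$$\Big\|\sum_e\sigma_er_{i_e}\Big\|_2\le\ell\sqrt{\frac\Lambda\kappa},\qquad\Big\|\mathrm{off}\sum_e\sigma_er_{i_e}r_{j_e}^\top\Big\|_F\le\frac{\ell\Lambda}\kappa,\qquad\big|\langle r_i,r_j\rangle-\mathbb 1[i=j]\big|\le\frac\Lambda{\sqrt\kappa}.$$

*Proof.* We have $r_i(a)=\xi_i(\tilde P_a\xi)_i$. The claims are invariant under changing the sign of any $r_i$, so we may drop the factor $\xi_i$.

For a list $I$ of at most $\ell$ distinct tracks, let $V_I$ have as columns the $i$th column of $\tilde P_a$, for all $i\in I$ and all $a$. Its Gram matrix is block diagonal in $a$. By (1), $\|V_I\|_{\rm op}^2\le1/\kappa+\ell\kappa^{-4}\le2/\kappa$.

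The inner product of the first sum with a unit vector $v$ is $\langle\xi,V_I(\sigma\otimes v)\rangle$. By Hoeffding's inequality, it exceeds half the claimed bound with probability $e^{-\Omega(\ell\Lambda)}$.

Let $\Theta$ have zero diagonal and unit Frobenius norm. Its inner product with the second sum is $\xi^\top Q\xi$, where $Q=V_I(\mathrm{diag}(\sigma)\otimes\Theta)V_J^\top$. We have $\operatorname{tr}Q=0$, because $\tilde P_a\tilde P_b=0$ for $a\ne b$. Also $\|Q\|_{\rm op}\le2/\kappa$ and $\|Q\|_F\le2\sqrt\ell/\kappa$. By Hanson–Wright, half the claimed bound is exceeded with probability $e^{-\Omega(\ell\Lambda)}$.

Take a union bound over $1/2$-nets, of size at most $5^{\kappa^2}=5^\ell$, and over the at most $(2t^2+1)^\ell$ choices of indices and signs. This proves the first two claims.

For the third, apply Hanson–Wright to $V_{\{i\}}V_{\{j\}}^\top$, which has trace $\mathbb 1[i=j]$ and Frobenius norm at most $2/\sqrt\kappa$. Then take a union bound over $i,j$. ∎

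Call $c\ne0$ *tame* if its negative mass outside coordinate $0$ is at most $\|c\|_1/10$.

**Lemma 6.3.** *Given $Uc$ for a tame $c$, one can compute in polynomial time a list containing $k$.*

*Proof.* Write $z=z(k)$, so that $P_aUc=z_aP_ac$. The algorithm carries out the tests from both of the following cases.

Suppose $|c_i|\ge\|c\|_1/\ell$ for some $i$. By (1), $(P_ac)_i$ is within $\kappa^{-4}\|c\|_1$ of $c_i/\kappa$, and so has the same sign. Hence the signs of $((P_aUc)_i)_a$ form $\pm z$. We try every $i$.

Otherwise, tameness gives $\sum_ic_i\ge\|c\|_1/2$. Compute
$$w_a=\langle\mathbf 1,P_aUc\rangle=z_a\sum_ic_ir_i(a).$$
Then $\langle w,z\rangle=\sum_ic_i$. The vector $\ell c/\|c\|_1$ is a convex combination of sign vectors supported on $\ell$ coordinates. So Lemma 6.2 gives $\|w\|_2\le\|c\|_1\sqrt{\Lambda/\kappa}$. Thus $\langle w,z\rangle\ge\sqrt\kappa\|w\|_2/(2\sqrt\Lambda)$, and Lemma 4.4 applies. ∎

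**Lemma 6.4.** *Let $B\ne0$ be nonnegative except possibly at $(0,0)$. Let $C=N^{-h}BN^{h+1}+E$, where $h\le n$ and $\|E\|_1\le\|B\|_1/t$. Given $X=UCU$, one can compute in polynomial time a list containing $k$.*

*Proof.* Let $Z=\|B\|_1$. By (4), $\|C\|_1\le2Z$. The matrix $BN^{h+1}$ has mass $Z$ and is nonnegative except at $(0,0)$. On the rare tracks, $N^{-h}=(1+\vartheta)I-\vartheta\mathbf 1\mathbf 1^\top/(t-1)$ with $0\le\vartheta\le0.002$. Therefore, ignoring entry $(0,0)$:

- each column of $N^{-h}BN^{h+1}$ has negative mass at most $0.002$ times its mass;
- each row has negative mass at most $Z/t$.

*Case 1: some row or column of $C$ has mass at least $Z/\ell$.* Suppose it is column $j$, and fix any $a$. We have $\kappa XP_a=z_aUC(\kappa P_a)$. By (1), column $j$ of $C(\kappa P_a)$ is within $2Z\kappa^{-3}$ in $\ell_1$ of column $j$ of $C$. Both this error and $\|E\|_1$ are $o(Z/\ell)$, so that column is tame. Apply Lemma 6.3, trying every $j$ and both signs. For a row, use $X^\top$.

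*Case 2: every row and column has mass less than $Z/\ell$.* Compute the zero-diagonal matrix $W$ with
$$W_{ab}=\mathbf 1^\top P_aXP_b\mathbf 1=z_az_b\sum_{i,j}C_{ij}\,r_i(a)r_j(b)\qquad(a\ne b).$$
The matrix with entries $\ell|C_{ij}|/(2Z)$ has row and column sums at most $1$ and total at most $\ell$. By integrality of flows, it is a convex combination of matchings with at most $\ell$ edges. So Lemma 6.2 gives $\|W\|_F\le2Z\Lambda/\kappa$.

Since $N$ is symmetric and fixes $\mathbf 1$, the off-diagonal entries of $N^{-h}BN^{h+1}$ sum to
$$\mathbf 1^\top B\mathbf 1-\operatorname{tr}(BN)=\sum_{i,j}B_{ij}(1-N_{ji})\ge\frac\gamma2\,(Z-|B_{00}|).$$
In this case $|B_{00}|\le2Z/\ell$. The last bound of Lemma 6.2 now gives
$$z^\top Wz=\sum_{i,j}C_{ij}(1-\langle r_i,r_j\rangle)\ge\frac{\gamma Z}3-\frac Zt-\frac{2Z\Lambda}{\sqrt\kappa}\ge\frac{\gamma Z}4 .$$
The rows of $W$ thus satisfy $\sum_a|\langle W_a,z\rangle|\ge\gamma Z/4$ and $\sum_a\|W_a\|_2\le2Z\Lambda/\sqrt\kappa$. Some nonzero row has $|\langle W_a,z\rangle|\ge\frac\gamma{8\Lambda}\sqrt\kappa\|W_a\|_2$. Apply Lemma 4.4 to every row. ∎

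### 6.2 Recovering the secret from the mean hint

Fix $h\le H$, and abbreviate $\mu=\mu_h$, $\mu'=\mu_{h+1}$, $p=p_h$ and $A=A_h$. Every fixed action sequence induces the same state distribution $\nu^\star(i,j)=\mu(i)A(i,j)$.

Let $\nu$ be any nonnegative measure on step-$h$ states, of total mass at most $1$. Define
$$C_{ij}=\frac{\nu(i,j)}{A(i,j)},\qquad c_j=\sum_iC_{ij},\qquad m=\sum_j\mu'(j)c_j,\qquad\Gamma_{\alpha j}=C_{\alpha j}-\mu(\alpha)c_j .$$
By (2), both $m$ and $c_\bot$ are at most $2/\gamma$. Next define
$$u_\alpha=\frac1{\omega_\alpha}\sum_j\mu'(j)\Gamma_{\alpha j},\qquad v_{\alpha'}=p\,\omega_{\alpha'}(c_{\alpha'}-c_\bot),\qquad Y_{\alpha\alpha'}=\frac{\omega_{\alpha'}}{\omega_\alpha}(\Gamma_{\alpha\alpha'}-\Gamma_{\alpha\bot}),$$
and let $\Delta(\nu)=\max(\|u\|_\infty,\|v\|_\infty,\|Y\|_\infty)$.

The *signal* of $\nu$ is the array $\eta^{-1}\sum_{i,j}\nu(i,j)\,b_h(i,j;r,c)$, indexed by $(r,c)$. Fixing the bits of the nodes divides $u$, $v$ and $Y$ into blocks indexed by tracks. Substituting the definitions of $L_h$ and $R_{h+1}$, we find that the signal consists, block by block, of
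$$U(\hat M^{-h})^\top u,\qquad U\hat M^{h+1}v,\qquad U(\hat M^{-h})^\top\,Y\,(\hat M^{h+1})^\top U.\tag{6}$$
These are the entries with $c=*$, with $r=*$, and with neither, respectively.

**Lemma 6.5.** $\|\nu-m\nu^\star\|_1\le100t^2\Delta(\nu)$.

*Proof.* Write $\Delta=\Delta(\nu)$, and note that $\sum_{\alpha'}\mu'(\alpha')/\omega_{\alpha'}\le2p$.

From $m=c_\bot+\sum_{\alpha'}\mu'(\alpha')(c_{\alpha'}-c_\bot)$ we get $|c_\bot-m|\le2\Delta$. Hence $|c_j-m|\le3\Delta/(p\omega_j)$ for every $j$.

Similarly, $\omega_\alpha u_\alpha=\Gamma_{\alpha\bot}+\sum_{\alpha'}\mu'(\alpha')(\Gamma_{\alpha\alpha'}-\Gamma_{\alpha\bot})$ gives $|\Gamma_{\alpha\bot}|\le3\Delta\omega_\alpha$. Hence $|\Gamma_{\alpha j}|\le4\Delta\omega_\alpha/\omega_j$. Since $\mu(\alpha)\le p\omega_\alpha$,
$$|C_{\alpha j}-m\mu(\alpha)|\le7\Delta\omega_\alpha/\omega_j .$$
By (3), $\nu$ and $m\nu^\star$ differ by at most $7\Delta$ at $(\alpha,j)$. Finally,
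$$C_{\bot j}-m\mu(\bot)=(c_j-m)-\sum_\alpha\big(C_{\alpha j}-m\mu(\alpha)\big).$$
Multiply by $A(\bot,j)$, using (3) when $j$ is live. The difference at $(\bot,j)$ is then at most $(3+14t)\Delta$. Summing over all states gives at most $(2t+1)(28t+3)\Delta\le100t^2\Delta$. ∎

**Lemma 6.6.** *Suppose $\Delta(\nu)\ge t^9\delta$. Given the signal of $\nu$ with entrywise error at most $\delta$, one can compute in polynomial time a list containing $k$.*

*Proof.* Run Lemmas 6.3 and 6.4 on all estimated blocks of (6). After the rotation is undone, the estimation error has mass at most $t^2\delta$ in each block. Let $\zeta=t^5\delta$.

*Case 1: some entry of $u$ or $v$ has magnitude at least $\zeta$.* Let $x$ be the block containing it. For rare $\alpha$ we have $\mu(\alpha)\le\delta^2$. Since $C\ge0$,
$$u_\alpha\ge-\delta m\ge-2\delta/\gamma,\qquad v_\alpha\ge-\delta c_\bot\ge-2\delta/\gamma .$$
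So the negative mass of $x$ outside coordinate $0$ is $o(\|x\|_1)$. By (4), the estimated block equals $Uc$ for some $c$ with $\|c-x\|_1\le0.01\|x\|_1$. This $c$ is tame.

*Case 2: $\|u\|_\infty,\|v\|_\infty<\zeta$.* Then $\|Y\|_\infty\ge t^4\zeta$. For rare $\alpha$, using $\mu'(\bot)\ge\gamma/2$,
$$\frac\gamma2\,C_{\alpha\bot}\le\sum_j\mu'(j)C_{\alpha j}=\delta u_\alpha+\mu(\alpha)m\le2\delta\zeta .$$
For common $\alpha$ we have $C_{\alpha\bot}\le2/\gamma$. Consequently, unless both $\alpha$ and $\alpha'$ are common,
$$Y_{\alpha\alpha'}=\frac{\omega_{\alpha'}}{\omega_\alpha}(C_{\alpha\alpha'}-C_{\alpha\bot})-\frac{\mu(\alpha)}{p\omega_\alpha}v_{\alpha'}\ge-\frac{5\zeta}\gamma .$$
Take the block of $Y$ containing its largest entry in magnitude. Obtain $B$ by zeroing its negative entries other than $(0,0)$. Then $\|B\|_1\ge t^4\zeta$.

The estimated block has the form $U(N^{-h}BN^{h+1}+E)U$. Three errors contribute to $\|E\|_1$: zeroing contributes $O(t^2\zeta/\gamma)$, replacing $\hat M$ by $N$ contributes $O(nt\delta)\|B\|_1$, and estimation contributes $t^2\delta$. Their sum is at most $\|B\|_1/t$, so Lemma 6.4 applies. ∎

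### 6.3 The regression algorithm

*Proof of Lemma 6.1.* At step $H+1$ the state is visible, so assume $h\le H$. Let $\nu_1=\beta f$ and $\nu_0=\beta(1-f)$. Entry $(r,c)$ of the signal of $\nu_b$ is
$$\frac d\eta\,\mathbb E\big[\sigma\cdot\mathbb 1[y=b\text{ and the hint has position }(r,c)]\big].$$
Polynomially many samples estimate all these entries within $\delta$, with probability at least $0.9$. Apply Lemma 6.6 to both signals, and add an arbitrary key to the combined list.

On fresh samples, minimize squared loss over the predictors $f'\circ\phi_{k'}$, where $k'$ is listed and $f'$ takes values in an $\epsilon/4$-grid. This takes polynomial time, because for each $k'$ the problem splits over states. The logarithm of the number of predictors is polynomial. By uniform convergence, it suffices to exhibit one predictor with error at most $\epsilon/2$.

If $k$ is listed, round $f\circ\phi_k$. Otherwise, Lemmas 6.5 and 6.6 give $m_0,m_1\ge0$, not both zero, with
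$$\|\nu_b-m_b\nu^\star\|_1\le100t^{11}\delta=\epsilon/4 .$$
For $\bar f=m_1/(m_0+m_1)$,
$$\sum_s\beta(s)|f(s)-\bar f|=\|(1-\bar f)\nu_1-\bar f\nu_0\|_1\le\epsilon/4 .$$
So the rounded constant $\bar f$ has error at most $\epsilon/2$. ∎

**Remark 6.7** (Resets). The same family is solvable in polynomial time if the agent can reset to an earlier emission. Repeating one action from one first emission fixes $i_2$. Since $\mu_2(i_2)\le1/2$, the resulting state distribution has $\ell_1$ distance at least $1$ from every nonnegative multiple of $\nu^\star$. Lemmas 6.5 and 6.6 give a list containing $k$, and the agent tests each candidate's policy.

## 7 Reducing key-dependent message security to RL

This section proves the hardness half of Theorem 5.2.

**Lemma 7.1.** *With $T$ and $H$ as in Theorem 5.2, no agent of size $2^{H/4}$ reaches $\mathsf{goal}$ in a random $\mathsf M_k$ with probability $2^{-H/4}$.*

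We first show that the hints can be sampled without the key. We then simulate whole episodes, and finally detect a successful agent from its hints alone.

### 7.1 The hints do not depend on the key

**Lemma 7.2.** *For every fixed action sequence, the law of $(w_1,\dots,w_H)$ in $\mathsf M_k$ is the same for all $k$.*

*Proof.* By construction,
$$\sum_jA_h(i,j)(e_j-\bar\mu_{h+1})=(e_i-\bar\mu_h)(M\otimes K),\qquad(M\otimes K)G_{h+1}=G_h(I\otimes K).$$
Hence $A_hL_{h+1}=L_h\,\mathrm{diag}(1,I\otimes K)$.

Let $T_{h,w}(i,j)$ be the probability of $j_h=j$ and hint $w=(r,c,\sigma)$, given $i_h=i$. Writing $E_{rc}$ for a matrix unit, Definition 5.1 gives
$$T_{h,w}=L_h\cdot\frac{\mathrm{diag}(1,I\otimes K)+\sigma\eta\theta_rE_{rc}}{2d}\cdot R_{h+1}.$$
The middle factor does not depend on $k$.

Let $\Pi_a$ be the permutation of nodes induced by action $a$. The probability of the hint sequence is
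$$\mu_1T_{1,w_1}\Pi_{a_1}T_{2,w_2}\cdots\Pi_{a_{H-1}}T_{H,w_H}\mathbf 1 .$$
Here $\mu_1L_1$ and $R_{H+1}\mathbf 1$ are both the unit vector at $*$. For $h\ge2$, flipping the bit preserves $\bar\mu_h$ and commutes with $G_h$. Thus
$$R_h\Pi_aL_h=\mathrm{diag}\Big(1,\ I\otimes\big(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big)^a\Big).$$
Every occurrence of $k$ cancels. ∎

### 7.2 From static to dynamic: simulating an episode

Suppose we have one of the two KDM oracles. For a fixed action sequence $a$, sample the hints $w$ using the key $0^n$. Let $g_h(k)$ be the $h$th state of a trajectory sampled from the posterior in $\mathsf M_k$ given $a$ and $w$. All the $g_h$ use the same hardwired random coins. They have polynomial size, by forward–backward sampling. Query $g_1,\dots,g_H$ and attach the answers to the hints.

With the real oracle, Lemma 7.2 shows that this produces the emissions of $\mathsf M_k$ under $a$. With the zero oracle, it produces those of the *blind environment*: $\mathsf M_{0^n}$ with every ciphertext replaced by a fresh $\mathsf{Enc}_k(0)$.

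To handle an adaptive agent, guess $a\in\{0,1\}^{H-1}$ uniformly, generate the emissions, and run the agent on them. Accept if it plays $a$, and otherwise rewind it and try again. In either environment, each trajectory is generated and accepted with $2^{-(H-1)}$ times its true probability. So the accepted trajectory has the correct law.

We allow $n^22^H$ attempts and sample rational probabilities to error $2^{-n^2}$. The total error this introduces below is $o(1/T)$.

### 7.3 Detecting a successful agent

*Proof of Lemma 7.1.* Suppose such an agent exists, and pad it to use exactly $Q=\lfloor2^{H/4}\rfloor$ episodes. The distinguisher chooses $e\in[Q]$ uniformly and simulates $e-1$ episodes, always reporting $\mathsf{fail}$ at the end. It then simulates episode $e$ twice, independently, from the same configuration of the agent. It accepts if the two step-$H$ hints are equal. Its size is at most $Q^22^H\mathrm{poly}(n)\le T$.

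Condition on the key and the configuration. Let $\nu$ be the law of $(i_H,j_H)$, and let $b(r,c)$ be the mean of $\sigma$ at position $(r,c)$. The acceptance probability is
$$\frac1{2d}\Big(1+\frac1d\sum_{r,c}b(r,c)^2\Big).\tag{7}$$

*Real oracle.* Let $x=\nu(j_H\text{ is live})$. The simulation is faithful until the first success, so $\mathbb Ex\ge2^{-H/2}$. Lemma 6.5 gives
$$100t^2\Delta(\nu)\ge x-2p_{H+1}/\gamma .$$
By (4) and (6), $\Delta(\nu)\le4t\|b\|_\infty/\eta$. Since $H=\omega(\log n)$ and $p_{H+1}\le5\cdot2^{-H}$, we get $\mathbb E\|b\|_\infty\ge2^{-H/2}/\mathrm{poly}(n)$. By Jensen's inequality, the expectation of (7) is at least $1/(2d)+2^{-H}/\mathrm{poly}(n)$.

*Zero oracle.* If the hints were uniform, the agent's actions would be independent of the latent randomness, and $\nu$ would equal $\nu^\star$. By (5), an episode in the blind environment has density at most $(1+1/n)^H\le3$ relative to that experiment. So $(i_H,j_H)=(\bot,\bot)$ except with probability $6p_H$. Using (5) again, $\|b\|_\infty\le7p_H$, and (7) is at most $1/(2d)+O(4^{-H})$.

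The advantage is at least $2^{-H}/\mathrm{poly}(n)>1/T$, a contradiction. ∎

## 8 Black-box barrier

We now count samples and oracle queries, and leave computation unrestricted. Write $S=|\mathcal S|$.

**Definition 8.1.** An *oracle class* assigns to each key $k\in\{0,1\}^n$ and each emission $x$ a decision tree of depth at most $n$. The tree queries $O:\{0,1\}^n\to\{0,1\}$ and outputs $\phi_k^O(x)\in\mathcal S$.

A *$(\tau,q)$-learner* takes $q$ labeled samples and a test point $x_0$, makes at most $q$ queries, and outputs a prediction in $[0,1]$. For every $O$, $k$, distribution $\mathcal D$ and $f$, when the points come from $\mathcal D$ and the labels have mean $f(\phi^O_k(x))$, its expected squared error against $f(\phi_k^O(x_0))$ must be at most $\tau$.

Correctness for every $O$ is the usual requirement on fully black-box constructions from one-way functions [RTV04]. The algorithm of Lemma 6.1 is also correct for every $O$ when it is instantiated with random oracle encryption.

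**Theorem 8.2.** *There is a constant $c>0$ with the following property. Suppose an oracle class has a $(\tau,q)$-learner with $\tau=(c\epsilon/S)^{12}$. Then, for every $O$, two-context regression can be solved to accuracy $\epsilon$, with probability $0.9$, using $\mathrm{poly}(n,q,S,1/\epsilon)$ samples and queries. The same bound holds for evaluating the predictor.*

### 8.1 Filters from a distribution-free learner

A *filter* is a Boolean function of an emission. We identify it with the event that it equals $1$.

**Lemma 8.3.** *Let $\theta=\tau/(28q^2)$. Given a $(\tau,q)$-learner and samples from $\mathcal D$, one can construct a set $\mathcal G$ of filters such that the following holds with probability $0.99$. For every $u:\mathcal S\to\mathbb R$ and $\tau'\ge\tau$, writing $s=\phi_k^O(x)$,*
$$\Big(\big|\mathbb E[u(s)\mid g]\big|\le\tau'\ \text{ for all }g\in\mathcal G\text{ with }\Pr[g]\ge\theta\Big)\ \Longrightarrow\ \mathbb E\min(|u(s)|,1)\le14\tau'.\tag{8}$$
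*The number of samples, $\log|\mathcal G|$, and the number of queries needed to evaluate all of $\mathcal G$ at one point are $\mathrm{poly}(n,q,S,1/\tau)$.*

*Proof.* Set $m=\lceil32q^2/\tau\rceil$, $J=\lceil8(nm^2+2qm)/\tau\rceil$ and $\zeta=\tau/(8m)$.

**Construction.** A *context* consists of points $x_0,\dots,x_q\sim\mathcal D$, fair labels, coins for the learner, and a uniform position in $\{0,\dots,q\}$. To run a context on $x$, put $x$ in that position and run the learner. Fix $\lceil\theta^{-1}(n+\ln(100/\theta))\rceil$ independent contexts. Let $Q(x)$ be the set of oracle entries queried when they are run on $x$.

Identify a leaf of a decision tree with the partial assignment along its path. For a key $k'$ and partial assignment $C$, consider the leaves of the tree of $(k',x)$ that agree with $C$ and agree with $O$ on $Q(x)$. Let $F_{k',C}(x)$ be the set of their outputs. Let $\mathcal G$ consist of all filters
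$$\mathbb 1[F_{k',C}(x)\subseteq A],\qquad A\subseteq\mathcal S,\quad|C|\le S^2n(n+1)J^2/\zeta .$$
The queries in $Q(x)$ evaluate all of them.

From now on we use the true key, and every $C$ agrees with $O$. Call a leaf *allowed* if it agrees with $O$ on $Q(x)\cup C$. Call a leaf *exposed* if a fresh context run on $x$ queries, with probability more than $\theta$, an entry where the leaf disagrees with $O$.

For each $x$, the probability that some exposed leaf agrees with $O$ on $Q(x)$ is at most $\theta/100$, by a union bound over at most $2^n$ leaves. So, with probability $0.99$, the points having such a leaf have $\mathcal D$-mass at most $\theta$. Condition on this event.

**Choosing $C$.** Let $d_C(x,s)$ be one plus the largest number of entries outside $C$ in an allowed leaf with output $s$, or zero if there is no such leaf. It does not increase as $C$ grows, and $\mathbb E\sum_sd_C(x,s)\le S(n+1)$.

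Start with $C$ empty. While adding at most $SnJ^2$ entries can lower this expectation by $\zeta$, add them. The final $C$ meets the size bound above. Write $F=F_{k,C}$, and note that $F(x)$ contains the true state.

For any set $B$ of at most $SnJ^2$ entries, we have $d_{C\cup B}(x,\cdot)=d_C(x,\cdot)$ except with probability $\zeta$. When equality holds, every $s\in F(x)$ has an allowed leaf avoiding $B\setminus C$, namely one attaining $d_{C\cup B}(x,s)$.

**Spreading the leaves.** Start with $B$ empty and perform $J$ rounds. In each round, for all $x$ outside a set of mass $\zeta$, select one such leaf for each $s\in F(x)$. Then add to $B$ all entries that the selected leaves use with probability more than $1/J$. This adds at most $SnJ$ entries per round.

An entry outside $C$ is used with probability more than $1/J$ in at most one round. So in a uniformly random round it is used with probability at most $2/J$.

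**Claim.** *Let $A_+,A_-\subseteq\mathcal S$ be disjoint, with $\Pr[F\subseteq A_+]<\theta$ and $\Pr[F\subseteq A_-]<\theta$. Then $F$ meets both sets with probability at most $8\tau$.*

Let $f$ be $1$ on $A_+$, $0$ on $A_-$ and $1/2$ elsewhere. Draw $x\sim\mathcal D$ and choose a fake state $s'\in F(x)$ as follows. If $F(x)$ meets both sets, choose between them by a fair coin. Otherwise, choose a state outside both if possible, and any state if not. Draw $y\sim\mathrm{Ber}(f(s'))$, and take the leaf selected for $(x,s')$ in a random round. The label is fair given $x$, except on a set of points of mass at most $2\theta$.

Generate $m$ independent copies, indexed from $0$. Except with probability $m\zeta+nm^2/J$, their leaves exist and are disjoint outside $C$. In that event, overwrite $O$ with these leaves to get an oracle $O'$ under which all fake states are correct.

Apply the learner's guarantee to $O'$, $f$ and the uniform distribution on the $m$ points. Its $q+1$ sampled indices are distinct except with probability $(q+1)^2/m$. By symmetry, we may take them to be $0,\dots,q$.

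Now run the learner on the same inputs with $O$. The runs agree unless this run queries an entry where one of the leaves disagrees with $O$. We bound this probability in two parts.

- Leaves with index greater than $q$ are independent of the run. Together they contribute at most $2qm/J$.
- Except with probability $3(q+1)\theta$, each of $x_0,\dots,x_q$ has a fair label and no exposed allowed leaf. Fix $i\le q$, and condition on $x_i$ and its leaf. Restricted to the preceding event, the run has density at most $2(q+1)$ relative to a fresh context run on $x_i$. The factor $q+1$ accounts for the position and the factor $2$ for the label of $x_i$. So these leaves contribute at most $2(q+1)^2\theta$ in total.

All the error probabilities above sum to at most $\tau$. The run with $O$ therefore has mean squared error at most $2\tau$ against $f(s_0')$. But its output is independent of $s'_0$ given $x_0$, so its error is at least $\frac14\Pr[F\text{ meets both sets}]$. This proves the claim.

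**Proof of (8).** Take $A_\pm=\{s:\pm u(s)>\tau'\}$. Since $F$ contains the true state, the hypothesis of (8) implies that of the claim.

On the filter $\{F\cap A_-=\emptyset\}$ we have $|u(s)|\le u(s)+2\tau'$. This filter therefore contributes at most $\max(\theta,3\tau')=3\tau'$ to $\mathbb E\min(|u(s)|,1)$. The same holds for $\{F\cap A_+=\emptyset\}$. The remaining points have mass at most $8\tau$. ∎

### 8.2 Proof of Theorem 8.2

Apply Lemma 8.3 to the marginals of $x_1$ and $x_2$. By estimating probabilities, retain sets $\mathcal G_1,\mathcal G_2$ that contain every filter of probability at least $\theta$ and none of probability below $\theta/2$. Ignore states of probability zero. For $b\in\{0,1\}$ and $g\in\mathcal G_2$, define
$$h_b(s,s')=\frac{\Pr[s_1=s,\,s_2=s',\,y=b]}{\Pr[s_1=s]\Pr[s_2=s']},\qquad u_{g,b}(s)=\mathbb E[h_b(s,s_2)\mid g(x_2)].$$
Set $p=\epsilon/(8S)$ and $r=\tau^{1/3}$. Call a state *heavy* in a view if it has probability at least $p$ there.

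**Selecting a few filters.** For $g'\in\mathcal G_1$,
$$\mathbb E[u_{g,b}(s_1)\mid g'(x_1)]=\frac{\Pr[g'(x_1),\,g(x_2),\,y=b]}{\Pr[g'(x_1)]\Pr[g(x_2)]}.$$
Polynomially many samples estimate this entire matrix, with columns indexed by $(g,b)$, to entrywise error $\tau$. The true matrix has rank at most $S$. A maximum-volume basis of its columns expresses every column with coefficients in $[-1,1]$.

We can therefore find, by exhaustive search, $S$ estimated columns that express every estimated column in this way with error at most $(S+1)\tau$. The error for the true columns is at most $4S\tau$. By (8), each $u_{g,b}$ agrees on heavy states, within $56S\tau/p$, with the corresponding combination of the selected functions.

**Learning features.** For each selected $g$ and both values of $b$, form an equal mixture of two kinds of examples. The first is $x_1$ from its marginal, with label $0$. The second is $x_1$ conditioned on $g(x_2)$, with label $\mathbb 1[y=b]$. The conditional mean of the label is a function of $s_1$, namely
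$$f_{g,b}=\frac{u_{g,b}}{1+u_{g,0}+u_{g,1}}.$$
Run the learner on each of these problems. Then repeat the selection and learning with the views exchanged. By Markov's inequality, with probability $0.99$, all of the at most $4S$ learned features are accurate within $r$, except on pairs of total mass $800Sr$.

**The features suffice.** Suppose heavy states $s,\tilde s$ of the first view have true feature vectors within $4r$ in $\ell_\infty$. On heavy states $u_{g,0}+u_{g,1}\le1/p$, and
$$u_{g,b}=\frac{f_{g,b}}{1-f_{g,0}-f_{g,1}}$$
has denominator at least $p/2$. So each selected function differs by at most $40r/p^2$ between $s$ and $\tilde s$. It follows that every $u_{g,b}$ differs by $O(Sr/p^2)$.

Apply (8) in the second view to $h_b(s,\cdot)-h_b(\tilde s,\cdot)$. For small $c$, this function is $O(Sr/p^3)$ on heavy states. The symmetric statement also holds.

Let $f(s_1,s_2)=\mathbb E[y\mid s_1,s_2]$. Round the true feature vectors of the heavy states to an $r$-grid, and use them as centers. Consider the predictor that assigns each $x_i$ to its nearest center $\tilde s_i$ and outputs $f(\tilde s_1,\tilde s_2)$, rounded to the grid. If $s_i$ is heavy and its learned features are accurate, then the true features of $s_i$ and $\tilde s_i$ are within $4r$. When this holds in both views,
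$$(h_0+h_1)(s_1,s_2)\,\big|f(s_1,s_2)-f(\tilde s_1,\tilde s_2)\big|\le\max_b\big|h_b(s_1,s_2)-h_b(\tilde s_1,\tilde s_2)\big|=O(Sr/p^3).$$
The function $h_0+h_1$ is the density of $(s_1,s_2)$ relative to the product of its marginals. So the predictor has mean absolute error at most
$$2Sp+800Sr+r+O(Sr/p^3)\le\epsilon/2$$
for sufficiently small $c$.

Finally, minimize empirical squared loss over all choices of at most $S$ grid centers per view and all grid-valued tables. This class has size $\exp(O(S^2\log(1/r)))$, so polynomially many fresh samples give error at most $\epsilon$. ∎

### 8.3 Consequences for reinforcement learning

**Corollary 8.4.** *There is a constant $C_0$ with the following property. Suppose an oracle class has a $(\tau,q)$-learner with $\tau=(\epsilon/(H|\mathcal A|S))^{C_0}$, where $\epsilon\le1/2$. Then, for every $O$, an $\epsilon$-optimal policy in any block MDP decodable by the class can be learned, with probability $2/3$, using $\mathrm{poly}(n,q,H,|\mathcal A|,S,1/\epsilon)$ episodes and queries.*

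*Proof.* We use the sufficiency theorem of [RF25]. Given a two-context regression oracle, their algorithm finds with high probability a set $\Psi$ of policies such that
$$\max_{\pi\in\Psi}d_h^\pi(s)\ge\max_\pi d_h^\pi(s)-\epsilon'\quad\text{for all }h,s.$$
The size of $\Psi$, the overhead, and the inverse accuracy requested from the oracle are $\mathrm{poly}(H,|\mathcal A|,S,1/\epsilon')$. Theorem 8.2 implements this oracle, with confidence amplified by repetition and validation.

Now run fitted $Q$-iteration with data from the uniform mixture over $\Psi$, as in [GMR24, Appendix A]. Each Bellman backup is an ordinary regression problem. The suboptimality is bounded by the sum of the absolute Bellman residuals under the optimal and learned policies. Under any policy, each expected residual is at most $|\Psi||\mathcal A|$ times its expectation under the data distribution with uniform actions, plus $O(HS\epsilon')$. Take $\epsilon'$ to be a small multiple of $\epsilon/(H^2S)$, and take $C_0$ large. ∎

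A fully black-box proof that RL is superpolynomially hard for such a class, with $q$ polynomial, would turn this agent into a polynomial-query inverter for a random function. No such inverter exists.
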